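# CONDITIONAL DISTANCE CORRELATION SCREENING AND THE ORDER OF INTERACTION IN A MULTIVARIATE RESPONSE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Screening by conditional distance correlation treats a multivariate response as one point in Euclidean space, whereas the selected predictors are often interpreted one response coordinate at a time. We ask how large the screening utility can be when, given the confounders, a predictor is independent of every set of $k$ of the $q$ response coordinates. Assuming only finite first moments, we show that the supremum of the population utility lies between $\exp(-Ck^2/q)$ and $C\exp(-ck^2/q)$ for all $1\le k<q$, with absolute constants. Hence a predictor independent of each coordinate can have utility $1-O(1/q)$, and the supremum tends to zero exactly when $k/\sqrt q\to\infty$. A predictor with utility at least $\theta\in(0,1/2]$ must depend conditionally on some set of $O(\min\{q,\sqrt{q\log(1/\theta)}\})$ coordinates, and this order is optimal. The upper bound extends to grouped predictors and to weak low-order dependence.

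*Key words and phrases:* Approximate Inclusion–Exclusion; Confounding; Distance Correlation; Feature Screening; Multivariate Response.

## 1. Introduction

Genomic studies often relate many candidate predictors to a response with many components. Building on Fan and Lv (2008) and Li et al. (2012), Wen et al. (2018) proposed CDC-SIS, which adjusts such a search for confounders. It ranks predictors by the average of the squared conditional distance correlation of Wang et al. (2015). In their breast cancer analysis, the response consists of 136 copy number measurements and the confounder is age.

Wen et al. (2018) call a predictor active when "some $Y$" depends on it given the confounders, and inactive when "any $Y$" does not. For a vector response this wording admits a coordinatewise reading, while their utility measures dependence on the whole vector. How far apart can the two notions be? More generally, if a predictor has high utility, how many response coordinates must be examined together before any dependence appears?

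Existing high-dimensional theory suggests that a few should suffice. Zhu et al. (2020) showed that, when interpoint distances concentrate, distance covariance is asymptotically a multiple of the sum of squared coordinatewise covariances. Gao et al. (2021) found nonlinear dependence that remains detectable in moderate dimension. For kernel two-sample tests, Yan and Zhang (2023) related the order of the detectable moment differences to the dimension and sample size. These results are asymptotic and require structural assumptions on the coordinates. A model-free conditional method needs a bound valid for every distribution, because the conditional laws are unrestricted.

In this paper, we give such a bound and show that it is sharp up to constants in the exponent and a constant factor. For a $q$-dimensional response, the critical order of interaction is $\sqrt q$. Dependence absent from all marginals of order $o(\sqrt q)$ can have utility tending to one. Dependence absent from all marginals of an order much larger than $\sqrt q$ has utility tending to zero, uniformly over distributions with finite first moments. To our knowledge, these results are new even without confounders.

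The scale $k^2/q$ comes from approximate inclusion–exclusion, which concerns the probability of a union of $q$ events given their $k$-wise intersections (Linial and Nisan, 1990; Kahn et al., 1996; Buhrman et al., 1999). Bogdanov et al. (2016) connected it to pairs of distributions with equal $k$-wise marginals, and Williamson (2026) studied such pairs using Hahn polynomials. We use these ideas, and our lower bound adapts the dual polynomial of Špalek (2008). The main new difficulty is the normalization. The distance standard deviation can be smaller than a typical interpoint distance by a factor of order $\sqrt q$. We therefore construct an approximation whose error is small relative to the distance standard deviation itself.

Section 2 formulates the problem and Section 3 states the results. Section 4 evaluates an example, and Section 5 contains a short discussion. All proofs are in the Appendix.

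## 2. Screening Utility and Low-Order Independence

Let $Y=(Y_1,\dots,Y_q)$ be the response, $X_r$ a $p_r$-dimensional predictor, and $Z$ the vector of confounders. Write $\mathrm{CDCor}(X_r,Y\mid Z)$ for the distance correlation (Székely et al., 2007) computed under the conditional law given $Z$. It is zero if either variable is conditionally constant. The CDC-SIS utility is

$$\rho_r^*=E\{\mathrm{CDCor}^2(X_r,Y\mid Z)\}\in[0,1].$$

For $T\subseteq\{1,\dots,q\}$, put $Y_T=(Y_j)_{j\in T}$. We call $T$ a *witness* for $X_r$ if $X_r$ and $Y_T$ are not conditionally independent given $Z$. We use two conditions.

**(A1):** $E|X_r|<\infty$ and $E|Y|<\infty$, where $|\cdot|$ is the Euclidean norm.

**(A2):** $X_r$ has no witness of size at most $k$.

With $k=1$, Condition (A2) is the coordinatewise notion of an inactive predictor. For $1\le k<q$, define

$$R(q,k)=\sup\{\rho_r^*:\text{(A1) and (A2) hold}\}.$$

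The supremum is over all joint distributions and all dimensions of $X_r$ and $Z$.

## 3. Theoretical Properties

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 1.** *There are absolute constants $C_1,C_2$ such that, for all $1\le k<q$,*

$$\exp\Big(-\frac{C_1k^2}{q}\Big)\le R(q,k)\le C_2\exp\Big(-\frac{k^2}{108\,q}\Big).$$

*The lower bound is achieved with a binary predictor, a response in $\{0,1\}^q$, and any $Z$ independent of them.*

Thus $R(q,k)\to1$ if $k/\sqrt q\to0$, and $R(q,k)\to0$ if and only if $k/\sqrt q\to\infty$. The upper bound needs neither smoothness in $Z$ nor a lower bound on the conditional distance variances. The examples can be made confounded by adding integrable functions of $Z$ to $X_r$ and $Y$, which changes neither $\rho_r^*$ nor (A2).

Allowing polynomial factors in $q$ gives better exponents. Let

$$\tau_k=\prod_{i=0}^{k}\frac{q-i}{q+i+1}.$$

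**Theorem 2.** *For all $1\le k<q$,*

$$c\,q^{-2}\tau_k\le R(q,k)\le C\,q\,\tau_k^{1/2}.$$

*Moreover, $R(q,q-1)=2^{-q+O(\log q)}$.*

When $\sqrt{q\log q}\ll k\ll q$, we have $-\log\tau_k\sim k^2/q$. In that range, $-\log R(q,k)$ lies between $\{1/2-o(1)\}k^2/q$ and $\{1+o(1)\}k^2/q$.

The upper bound in Theorem 1 is a case of an inequality that does not assume (A2). Call a function *of order $k$* if it is a finite sum of square-integrable functions of at most $k$ coordinates each. Under the conditional law given $Z$, let $\gamma_{l,k}(Z)$ be the supremum of the correlation between a function of $X_r$ of order $l$ and a function of $Y$ of order $k$. Correlation with a constant is taken to be zero.

**Theorem 3.** *Under (A1), for $1\le l\le p_r$ and $1\le k\le q$, almost surely*

$$\mathrm{CDCor}(X_r,Y\mid Z)\le\gamma_{l,k}(Z)+\delta(p_r,l)+\delta(q,k),$$

*where $\delta(q,k)=C\exp\{-k^2/(216q)\}$ for $k<q$, and $\delta(q,q)=0$.*

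We can now say how many coordinates must be examined together.

**Corollary 1.** *Let $0<\theta\le1/2$. Under (A1), every predictor with $\rho_r^*\ge\theta$ has a witness of size at most $\min\{q,C\sqrt{q\log(1/\theta)}\}$. For every $q$ and $\theta$, there is a distribution satisfying (A1) and $\rho_r^*\ge\theta$ for which every witness has size at least $\min\{q,c\sqrt{q\log(1/\theta)}\}$.*

Condition (C4) of Wen et al. (2018) bounds the active utilities below by a multiple of $n^{-\kappa}$, where $n$ is the sample size. For fixed $\kappa>0$, a utility of that size guarantees a witness whose size is of order at most $\min\{q,\sqrt{q\log n}\}$. No smaller order can be guaranteed.

## 4. Numerical Illustration

**EXAMPLE 1.** Let $Y_j\in\{0,1\}$ indicate a copy number change at locus $j$, and let $X_1$ be a fair coin. If $X_1=1$, exactly one uniformly chosen locus is altered. If $X_1=0$, all loci are altered with probability $1/q$, and none is altered otherwise. Let $Z$ be independent of these variables.

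Each locus is altered with probability $1/q$ in both groups, so $X_1$ is coordinatewise inactive. For comparison, let $X_2=Y_1$ be an exact copy of one response coordinate. Table 4.1 evaluates the closed forms in Appendix A.6.

Table 4.1: Population utilities in Example 1.

| $q$ | 2 | 10 | 136 | 2149 |
|---|---|---|---|---|
| $\rho_1^*$ (independent of each coordinate) | 0.28 | 0.36 | 0.80 | 0.98 |
| $\rho_2^*$ (equal to one coordinate) | 0.68 | 0.46 | 0.25 | 0.07 |

The last two dimensions are the numbers of measurements on chromosome 1 and on all chromosomes in the data of Wen et al. (2018). At both, the coordinatewise inactive predictor ranks far above the exact copy.

## 5. Discussion

A high utility for a vector response indicates joint dependence, and it need not be reflected in any single coordinate. This does not conflict with Zhu et al. (2020), because the interpoint distances in Example 1 do not concentrate. In the other direction, a fixed positive utility always has a witness of size $O(\sqrt q)$.

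Our results concern the population utility, so they describe the target of any consistent estimator and say nothing about its sampling error. We have not determined the best constant in the exponent. Theorem 2 leaves a factor of two in the intermediate range. It is also open whether $1-R(q,k)$ is of exact order $k^2/q$ when this ratio is small.

## Appendix: Proofs

### A.1 Reduction of the upper bounds

We work under one conditional law given $Z=z$ and suppress $z$. For almost every $z$, the first moments are finite and, under (A2), all the finitely many independence relations hold. Write $X=X_r$. Primes on random variables denote independent copies, and $\|\cdot\|_2$ is the $L^2$ norm.

There is a continuous Hilbert-valued map $\phi$ with

$$\langle\phi(y),\phi(y')\rangle=|y|+|y'|-|y-y'|.$$

Put $U=\phi(Y)-E\phi(Y)$, and define $V$ similarly from $X$. Then $\langle U,U'\rangle$ is the doubly centered version of $-|Y-Y'|$, and $\mathrm{dCov}^2(X,Y)=E\{\langle V,V'\rangle\langle U,U'\rangle\}$ (Lyons, 2013).

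Identify a square-integrable Hilbert-valued variable $W$ with the operator $v\mapsto\langle W,v\rangle$ into $L^2$. Then $WW^*$ has kernel $\langle W,W'\rangle$. With $\|\cdot\|_{(j)}$ denoting the Schatten $j$-norm,

$$\mathcal V:=\mathrm{dCov}(Y,Y)=\|U\|_{(4)}^2,\qquad \mathrm{dCor}(X,Y)=\frac{\|V^*U\|_{(2)}}{\|V\|_{(4)}\|U\|_{(4)}}.$$

Let $\Pi$ be the projection of $L^2$ onto the orthogonal complement of the functions of $Y$ of order $k$. It annihilates constants, so $\Pi U=\Pi\phi(Y)$.

**Proposition 1.** *If $E|Y|<\infty$ and $1\le k<q$, then*

$$\|\Pi U\|_{(4)}^2\le C\min\{e^{-k^2/(108q)},\ q\tau_k^{1/2}\}\,\mathcal V.$$

*Proof of Theorem 3 and the upper bounds in Theorems 1 and 2.* Let $\Pi_X$ be the analogous projection for $X$ and $l$. Then

$$V^*U=(\Pi_XV)^*U+V^*(I-\Pi_X)\Pi U+V^*(I-\Pi_X)(I-\Pi)U.$$

Since $U$ and $V$ are centered, the projections in the last term can be replaced by those onto the closed spaces of *centered* functions of orders $l$ and $k$. The product of these two projections has operator norm $\gamma_{l,k}$. For nondegenerate $X$ and $Y$, Hölder's inequality for Schatten norms gives

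$$\mathrm{dCor}(X,Y)\le\frac{\|\Pi_XV\|_{(4)}}{\|V\|_{(4)}}+\frac{\|\Pi U\|_{(4)}}{\|U\|_{(4)}}+\gamma_{l,k}.$$

The first ratio vanishes if $l=p_r$, and the second if $k=q$. Proposition 1 now gives Theorem 3. Under (A2), $\gamma_{p_r,k}=0$. Squaring and averaging over $Z$ gives both upper bounds. ∎

To prove Proposition 1, call a kernel $F(y,y')$ *removable* if it is a finite sum of square-integrable terms, each depending on at most $k$ coordinates of $y$ or on at most $k$ coordinates of $y'$. Such a kernel satisfies $\Pi F\Pi=0$. Therefore

$$\|\Pi W\|_{(4)}^2=\|\Pi(WW^*-F)\Pi\|_{(2)}\le\|\langle W,W'\rangle-F(Y,Y')\|_2.\tag{A.1}$$

### A.2 Three approximation lemmas

Let $\chi_0,\dots,\chi_q$ be the orthonormal polynomials for counting measure on $\{0,\dots,q\}$. The classical formulas for discrete Chebyshev polynomials (Szegő, 1975, Section 2.8) give

$$\chi_j(0)^2=\frac{(2j+1)(q!)^2}{(q-j)!\,(q+j+1)!}=\tau_{j-1}-\tau_j,$$

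where $\tau_{-1}=1$ and $\tau_q=0$. Hence

$$\sum_{j>m}\chi_j(0)^2=\tau_m.\tag{A.2}$$

The first lemma is a convenient form of the known polynomial bounds behind approximate inclusion–exclusion.

**Lemma 1.** *(a) For $0\le m<q$, there is a polynomial $h_m$ of degree at most $m$ with $h_m(0)=1$ and $\sum_{i=1}^qh_m(i)^2=\tau_m/(1-\tau_m)$.*

*(b) For $4\sqrt q\le k<q$, there is a polynomial $h$ of degree at most $k-1$ with $h(0)=1$ and $|h(i)|\le\epsilon/i^2$ for $i=1,\dots,q$, where $\epsilon=\sqrt2\,e^{-k^2/(12q)}<1$.*

*Proof.* For (a), take $h_m=(1-\tau_m)^{-1}\sum_{j\le m}\chi_j(0)\chi_j$ and use (A.2).

For (b), let $d=\lceil\sqrt q\rceil$, and let $\mathrm{Ch}_d$ be the Chebyshev polynomial of the first kind. The polynomial

$$Q(x)=\frac{q\{1-\mathrm{Ch}_d(1-2x/q)\}}{2d^2x}$$

has degree $d-1$. It satisfies $Q(0)=1$ and $0\le Q(x)\le1/x$ on $(0,q]$. Put $m=k+1-2d$, so that $m+1\ge k/2$. Applying $(1-x)/(1+x)\le e^{-2x}$ to each factor of $\tau_m$ gives

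$$\tau_m\le e^{-2(m+1)^2/(2q+1)}\le e^{-k^2/(6q)}<1/2.$$

Take $h=h_mQ^2$. ∎

The next lemma represents the norm by max-stable variables, a device also used in norm sketching (Andoni, 2017).

**Lemma 2.** *Let $h$ be a polynomial of degree at most $k$ with $h(0)=1$. There are constants $c_T$ such that*

$$|y|=\sum_{1\le|T|\le k}c_T|y_T|+\mathcal E(y),\qquad y\in\mathbb R^q,$$

*where $\mathcal E$ is even, $\mathcal E(0)=0$, and $\mathcal E$ has Lipschitz constant at most $2\sum_{i=1}^q|h(i)|$.*

*Proof.* Let $\xi_j$ be independent with $\mathrm{pr}(\xi_j\le x)=\exp\{-1/(\pi x^2)\}$ for $x>0$. Then $E\xi_1=1$, and $\max_{j\in T}|y_j|\xi_j$ has the law of $|y_T|\xi_1$.

Put $b_j(t)=1\{|y_j|\xi_j>t\}$ and $M(t)=\sum_jb_j(t)$. The function $1-h(M)$ is a polynomial of degree at most $k$ in the $b_j$ and vanishes at zero. Expanding it in the variables $1-b_j$ shows that it equals $\sum_{1\le|T|\le k}c_T\max_{j\in T}b_j$ for some constants $c_T$.

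Integrate the identity $1\{M\ge1\}=1-h(M)+h(M)1\{M\ge1\}$ over $t>0$ and take expectations. This gives the decomposition, with

$$\mathcal E(y)=\sum_{i=1}^qh(i)\,E(\zeta_i-\zeta_{i+1}).$$

Here $\zeta_1\ge\dots\ge\zeta_q$ are the ordered values of $|y_j|\xi_j$, and $\zeta_{q+1}=0$. Replacing $y$ by $y'$ changes each $\zeta_i$ by at most $\max_j|y_j-y_j'|\xi_j$, whose mean is $|y-y'|$. ∎

**Lemma 3.** *Let $k$ and $\epsilon$ be as in Lemma 1(b), and let $\beta\in\{1/2,3/2\}$. There is a function $J_\beta$ on $[0,16]^q$, a finite sum of continuous functions of at most $k-1$ coordinates each, such that for $x=\sum_ju_j>0$,*

$$|x^{-\beta}-J_\beta(u)|\le C\epsilon^{1/9}(x^{-\beta}+x^{-\beta-1/4}).$$

*Proof.* Take $h$ from Lemma 1(b). Let $M$ be a sum of independent Bernoulli variables with means $1-e^{-tu_j}$. Then $A_t(u)=Eh(M)$ is a polynomial of degree at most $k-1$ in these means. Also,

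$$\mathrm{pr}(M=0)=e^{-tx},\qquad EM\ge\frac{tx}{1+16t}.$$

For $M\ge1$ we have $M^{-2}\le6\int_0^1v(1-v)^M\,dv$. Since $E(1-v)^M\le e^{-vEM}$,

$$|A_t(u)-e^{-tx}|\le6\epsilon\int_0^1ve^{-vEM}dv\le\frac{C\epsilon}{(1+EM)^2}\le C\epsilon\frac{(1+16t)^2}{(1+tx)^2}.$$

Put $H=\epsilon^{-4/9}\ge1$ and $J_\beta(u)=\Gamma(\beta)^{-1}\int_0^Ht^{\beta-1}A_t(u)\,dt$. Compare this with $x^{-\beta}=\Gamma(\beta)^{-1}\int_0^\infty t^{\beta-1}e^{-tx}dt$. Because $\beta<2$, the error from $t\le H$ is at most $C\epsilon H^2x^{-\beta}$. On $t>H$, inserting the factor $(t/H)^{1/4}\ge1$ bounds the error by $CH^{-1/4}x^{-\beta-1/4}$. ∎

### A.3 What the distance variance controls

Proposition 1 is invariant under translation and scaling. Translate $Y$ so that zero minimizes $m\mapsto E|Y-m|$. The first-order condition is

$$\big|E(Y/|Y|;\,Y\ne0)\big|\le\mathrm{pr}(Y=0).\tag{A.3}$$

Let $\sigma$ be a median of $|Y|$, and rescale so that $\sigma\in\{0,1\}$. Write

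$$S=|Y|^2,\qquad s=|y|^2,\qquad s'=|y'|^2,\qquad a(s)=\min(1,|s-1|),$$

and let $\Sigma=E(YY^\top;S\le4)$.

**Lemma 4.** *We have*

*(a) $E(S\wedge S';\,S\wedge S'>4\sigma^2)\le C\mathcal V^2$.*

*If $\sigma=1$, then also (b) $Ea(S)^2\le C\mathcal V$, (c) $\|\Sigma\|_{(2)}\le C\mathcal V$, and (d) $1\le C\sqrt q\,\mathcal V$.*

*Proof.* With $\lambda(dt)=(2\sqrt\pi)^{-1}t^{-3/2}dt$, we have $\sqrt x=\int_0^\infty(1-e^{-tx})\lambda(dt)$. Hence

$$-|y-y'|=-\sqrt{s+s'}+\int_0^\infty e^{-t(s+s')}(e^{2t\,y\cdot y'}-1)\,\lambda(dt).$$

The first term is positive semidefinite after double centering, because

$$\sqrt s+\sqrt{s'}-\sqrt{s+s'}=\int_0^\infty(1-e^{-ts})(1-e^{-ts'})\,\lambda(dt).$$

In the positive semidefinite order, the second term dominates $c\,(y\cdot y')w(s)w(s')$, where $w(s)=\int_1^2e^{-ts}dt$. To see this, keep the linear term of the exponential series, restrict to $1\le t\le2$, and apply Jensen's inequality to the quadratic form.

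The Hilbert–Schmidt norm is monotone on positive operators. Thus the doubly centered version of $\sqrt{S+S'}$ has $L^2$ norm at most $\mathcal V$, and

$$\|\mathrm{cov}\{Yw(S)\}\|_{(2)}\le C\mathcal V.\tag{A.4}$$

For independent copies $S_1,\dots,S_4$ of $S$, let

$$\begin{aligned}\Delta&=\sqrt{S_1+S_4}+\sqrt{S_3+S_2}-\sqrt{S_1+S_2}-\sqrt{S_3+S_4}\\&=\frac14\int_{S_3}^{S_1}\!\int_{S_4}^{S_2}(x+x')^{-3/2}dx'dx.\end{aligned}$$

Double centering leaves $\Delta$ unchanged and makes its four terms orthogonal. Hence $E\Delta^2\le4\mathcal V^2$.

(a) The event $S_3,S_4\le\sigma^2$ has probability at least $1/4$. On it, if $v=S_1\wedge S_2>4\sigma^2$, the domain of integration contains $[v/4,v]^2$. Therefore $\Delta\ge c\sqrt v$, which gives (a).

(b) If $S_3,S_4\le1\le S_1,S_2$, or if $S_1,S_2\le1\le S_3,S_4$, then $\Delta\ge a(S_1)a(S_2)/32$. It follows that $E\{a(S)^2;S\ge1\}$ and $E\{a(S)^2;S\le1\}$ are both at most $C\mathcal V$.

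(c) We have $|\sqrt s\,w(s)-w(1)|\le Ca(s)$ and $a(0)=1$. By (A.3), $|E\{Yw(S)\}|\le CEa(S)\le C\sqrt{\mathcal V}$. Together with (A.4), this gives $\|E\{YY^\top w(S)^2\}\|_{(2)}\le C\mathcal V$. That matrix dominates $w(4)^2\Sigma$.

(d) We have $1/2\le\mathrm{pr}(S\ge1)\le\mathrm{pr}(S>4)+\mathrm{tr}\,\Sigma\le Ea(S)^2+\sqrt q\,\|\Sigma\|_{(2)}$. ∎

### A.4 Proof of Proposition 1

Since $\|\Pi U\|_{(4)}^2\le\mathcal V$, we may assume $\tau_k\le1/2$ when proving the bound involving $\tau_k$, and $k\ge4\sqrt q$ when proving the other bound.

*The bound involving $\tau_k$.* Apply Lemma 2 with $h_k$. The Lipschitz constant of $\mathcal E$ is at most $C\sqrt{q\tau_k}$.

Each kernel $|y_T|+|y'_T|-|y_T-y'_T|$ with $|T|\le k$ is bounded by $2\sqrt{s\wedge s'}$. It is removable because $E(S\wedge S')\le(E|Y|)^2$. The remaining part of $\langle\phi(y),\phi(y')\rangle$ satisfies

$$|\mathcal E(y)+\mathcal E(y')-\mathcal E(y-y')|\le C\sqrt{q\tau_k}\,\sqrt{s\wedge s'}.$$

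By Lemma 4(a) and (d), $E(S\wedge S')\le4\sigma^2+C\mathcal V^2\le Cq\mathcal V^2$. The bound follows from (A.1).

*The dimension-free bound.* Take $h$ and $\epsilon$ from Lemma 1(b). Let $\bar y$ be obtained by clipping each coordinate of $y$ to $[-2\sigma,2\sigma]$. Write $\phi(Y)=W+\phi(\bar Y)$.

*Step 1: the part removed by clipping.* The kernel of $WW^*$ is

$$|y-\bar y'|+|\bar y-y'|-|y-y'|-|\bar y-\bar y'|.$$

If the norm here is replaced by any $\ell$-Lipschitz function, the resulting expression is bounded in absolute value by

$$2\ell\min(|y-\bar y|,|y'-\bar y'|)\le2\ell\sqrt{s\wedge s'}\;1\{s\wedge s'>4\sigma^2\}.$$

Insert the decomposition of Lemma 2. The terms indexed by $T$ are removable because clipping acts coordinatewise. The remainder has $\ell\le C\epsilon$. By (A.1) and Lemma 4(a),

$$\|\Pi W\|_{(4)}^2\le C\epsilon\mathcal V.\tag{A.5}$$

If $\sigma=0$, then $\phi(\bar Y)=0$ and the proof is complete. Assume from now on that $\sigma=1$.

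*Step 2: approximation on the cube.* For $y,y'\in[-2,2]^q$ and a function $f$, put

$$\begin{aligned}D_1f&=f(|y-y'|^2)-f(s+s')=-2\,y\cdot y'\int_0^1f'(s+s'-2v\,y\cdot y')\,dv,\\D_2f&=f(s+s')-f(s+1)-f(s'+1)+f(2)\\&=(s-1)(s'-1)\int_0^1\!\int_0^1f''\{2+v(s-1)+v'(s'-1)\}\,dv\,dv'.\end{aligned}$$

We use these identities for $f_0(x)=x^{1/2}$ and $g(x)=x^{1/2}+x^{1/4}$. The first right-hand side is read as zero when $y=y'=0$, and the integrals converge in all other cases. The kernel $\langle\phi(y),\phi(y')\rangle$ differs from $-(D_1f_0+D_2f_0)$ by bounded functions of $y$ alone or $y'$ alone, which are removable.

The arguments of $f'$ and $f''$ have the form $\sum_ju_j$ with $u_j\in[0,16]$. Respectively,

$$u_j=y_j^2+y_j'^2-2vy_jy_j',\qquad u_j=vy_j^2+v'y_j'^2+(2-v-v')/q.$$

In $D_1f_0+D_2f_0$, replace $f_0'$ by $J_{1/2}(u)/2$ and $f_0''$ by $-J_{3/2}(u)/4$, and call the result $F$. Expanding the factors $y\cdot y'$ and $s-1$ adds at most one coordinate of $y$ to each term. Thus $F$ is removable. Since $g'$ and $g''$ have constant signs, Lemma 3 gives

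$$|D_1f_0+D_2f_0-F|\le C\epsilon^{1/9}(|D_1g|+|D_2g|).\tag{A.6}$$

*Step 3: a pointwise bound.* We claim that $|D_1g|+|D_2g|\le C(B_1+B_2)$, where

$$B_1=\frac{|y\cdot y'|}{\sqrt{1+s+s'}},\qquad B_2=a(s)a(s')\sqrt{1\vee(s\wedge s')}.$$

Concavity and $g(0)=0$ give $|g(x')-g(x)|\le g(x)|x'-x|/x$ for $x>0$ and $x'\ge0$. Hence

$$|D_1g|\le\frac{2|y\cdot y'|\,g(s+s')}{s+s'}.$$

This is at most $CB_1$ if $s+s'\ge1/2$. Otherwise it is at most $g(1/2)\le CB_2$, since then $a(s),a(s')\ge1/2$.

For $D_2g$, assume by symmetry that $s\le s'$. Since $g'$ decreases and $xg'(x)$ increases, we have $|g'(x+s')-g'(x+1)|\le a(s')g'(x)$. Integrating in $x$ between $1$ and $s$ gives

$$|D_2g|\le a(s')\,|g(s)-g(1)|\le2B_2.$$

*Step 4: integration.* Evaluate $B_1$ and $B_2$ at $(\bar Y,\bar Y')$. If $S\le4$, then $\bar Y=Y$. If $S>4$, then $4\le|\bar Y|^2\le S$. In both cases $a(|\bar Y|^2)=a(S)$.

Split according to whether both, one, or neither of $S,S'$ is at most 4. This gives

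$$\begin{aligned}EB_1^2&\le\|\Sigma\|_{(2)}^2+2\|\Sigma\|_{(2)}\,\mathrm{pr}(S>4)+E(S\wedge S';\,S\wedge S'>4),\\EB_2^2&\le4\{Ea(S)^2\}^2+E(S\wedge S';\,S\wedge S'>4).\end{aligned}$$

The middle term in the first line uses $\bar y'^\top\Sigma\bar y'/|\bar y'|^2\le\|\Sigma\|_{(2)}$. Since $\mathrm{pr}(S>4)\le Ea(S)^2$, Lemma 4 bounds both expectations by $C\mathcal V^2$.

By (A.1) and (A.6), $\|\Pi\phi(\bar Y)\|_{(4)}^2\le C\epsilon^{1/9}\mathcal V$. The triangle inequality and (A.5) then yield

$$\|\Pi U\|_{(4)}^2\le C\epsilon^{1/9}\mathcal V\le Ce^{-k^2/(108q)}\mathcal V.\qquad∎$$

### A.5 Proofs of the lower bounds

Let $P_0,P_1$ be distinct laws on $\{0,1\}^q$ with equal $k$-wise marginals, and put $\nu=P_0-P_1$. Let $X$ be a fair coin, let $Y\mid X=x$ have law $P_x$, and let $Z$ be independent of $(X,Y)$. Then (A1) and (A2) hold.

For any nondegenerate binary $X$, the operator $V$ has rank one, so

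$$\mathrm{dCor}^2(X,Y)=\frac{\|\mathrm{cov}\{X,\phi(Y)\}\|^2}{\mathrm{var}(X)\,\mathcal V}.\tag{A.7}$$

Since $\mathcal V\le E\|U\|^2\le2E|Y|$, in the present setting we obtain

$$\rho_r^*\ge\frac1{8E|Y|}\int_0^\infty\!\!\iint e^{-t|y-y'|^2}\,\nu(dy)\,\nu(dy')\,\lambda(dt).\tag{A.8}$$

The inner double integral is nonnegative for every $t$.

Let $\mu_x$ be the uniform law on the binary vectors of a given length that have $x$ ones. Under $\mu_x$, the probability of any pattern on $l$ coordinates is a polynomial in $x$ of degree at most $l$. Hence $\sum_x\omega(x)\mu_x$ has vanishing $l$-wise marginals whenever $\omega$ annihilates all such polynomials.

*A building block.* Fix integers $l\ge0$ and $L\ge8$, and let $x_i=L(2i-1)^2$ for $1\le i\le l$. Lagrange interpolation gives $f(0)=\alpha_0f(1)+\sum_{i=1}^l\alpha_if(x_i)$ for every polynomial $f$ of degree at most $l$. Here $\alpha_0>0$ and

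$$|\alpha_i|=(x_i-1)^{-1}\prod_{1\le j\le l,\ j\ne i}|1-x_i/x_j|^{-1}.$$

The product formula for $\cos(\pi x/2)$ shows that

$$\prod_{j\ge1,\ j\ne i}\Big|1-\frac{(2i-1)^2}{(2j-1)^2}\Big|=\frac{\pi(2i-1)}4.$$

The factors with $j>l$ are less than one. Therefore $|\alpha_i|\le3/\{L(2i-1)^3\}$, and

$$\sum_{i=1}^l|\alpha_i|\le\frac4L,\qquad\sum_{i=1}^l|\alpha_i|\sqrt{x_i}\le\frac4{\sqrt L}.\tag{A.9}$$

In any dimension at least $\max(1,4Ll^2)$, the signed measure $\mu_0-\alpha_0\mu_1-\sum_{i\ge1}\alpha_i\mu_{x_i}$ has vanishing $l$-wise marginals. Its positive and negative parts have a common mass in $[1,1+4/L]$. Normalize them to obtain laws $Q_0$ and $Q_1$. Outside $\mathcal B=\{|y|^2\ge2\}$, the law $Q_0$ is supported at zero and $Q_1$ is proportional to $\mu_1$.

*Theorem 1 for small $k^2/q$.* Suppose $q\ge32k^2$. Take $l=k$, $L=\lfloor q/(4k^2)\rfloor$ and $P_x=Q_x$. Consider

$$N=|Y|+|Y'|-|Y-Y'|-(2-\sqrt2)XX'.$$

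If neither $Y$ nor $Y'$ lies in $\mathcal B$, then $N=\sqrt2\,1\{Y=Y'\ne0\}$. If exactly one does, then $|N|\le2$. If both do, then $N^2\le4|Y||Y'|$. By (A.9),

$$EN^2\le2/q+8\,\mathrm{pr}(Y\in\mathcal B)+4\{E(|Y|;Y\in\mathcal B)\}^2\le C/L.$$

Double centering is a contraction in $L^2$. Thus $\langle U,U'\rangle$ is within $C/\sqrt L$ of $(2-\sqrt2)(X-\frac12)(X'-\frac12)$. The latter is a positive multiple of $\langle V,V'\rangle$ and has norm $(2-\sqrt2)/4$.

The utility is the cosine of the angle between $\langle U,U'\rangle$ and $\langle V,V'\rangle$. Hence $\rho_r^*\ge1-C/L\ge1-Ck^2/q$. This proves the lower bound when $k^2/q\le c_1$, for a sufficiently small absolute constant $c_1>0$.

*Theorem 1 for $k^2/q>c_1$.* Take

$$L=8,\qquad l=\min\Big\{k,\Big\lfloor\frac q{128k}\Big\rfloor\Big\},\qquad m=\Big\lceil\frac{k+1}{l+1}\Big\rceil\le1+\frac{512k^2}q.$$

We can fit $m$ blocks of dimension $\max(1,32l^2)$ into $q$ coordinates. If $l=0$, this holds because $m=k+1\le q$. If $l\ge1$, it holds because $m\le4k/l$.

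Set $\nu=2^{1-m}(Q_0-Q_1)^{\otimes m}$, with the unused coordinates equal to zero. This is the difference of two probability laws, namely the uniform mixtures of the products having an even or an odd number of factors $Q_1$. Any $k$ coordinates meet some block in at most $l$ places, so the $k$-wise marginals of $\nu$ vanish.

We have $Q_0\{0\}\ge2/3$ and $Q_1\{0\}=0$. Thus $\int e^{-t|y|^2}d(Q_0-Q_1)\ge1/2$ for $t\ge2$. The Cauchy–Schwarz inequality for the Gaussian kernel gives

$$\iint e^{-t|y-y'|^2}d\nu\,d\nu\ge\Big(\int e^{-t|y|^2}d\nu\Big)^2\ge16^{-m},\qquad t\ge2.$$

By (A.9), $E|Y|\le3m$. Now (A.8) gives $\rho_r^*\ge c\,16^{-m}/m$. Since $k^2/q>c_1$, this is at least $\exp(-C_1k^2/q)$. ∎

*Theorem 2.* On $\{0,1\}^q$, the matrix $(e^{-t|y-y'|^2})$ is a tensor power with smallest eigenvalue $(1-e^{-t})^q$. This is at least $1/2$ for $t\ge\log(2q)$. Since $E|Y|\le\sqrt q$, (A.8) gives

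$$\rho_r^*\ge cq^{-1}\sum_y\nu\{y\}^2.\tag{A.10}$$

Let $\omega=\sum_{j>k}\chi_j(0)\chi_j$, which annihilates polynomials of degree at most $k$. By (A.2), $\omega(0)=\sum_i\omega(i)^2=\tau_k$. Take $\nu=2\sum_i\omega(i)\mu_i/\sum_i|\omega(i)|$. By the Cauchy–Schwarz inequality, $\nu\{0\}^2\ge4\tau_k/(q+1)$, and the lower bound follows from (A.10).

For $k=q-1$, take the uniform laws on the vectors of even and odd parity. Then (A.10) gives $R(q,q-1)\ge cq^{-1}2^{-q}$. The matching upper bound follows from $\tau_{q-1}=\binom{2q}q^{-1}\le(2q+1)4^{-q}$. ∎

### A.6 Corollary 1 and Example 1

*Proof of Corollary 1.* Since $\rho_r^*>0$, the full set of coordinates is a witness. Let $k+1$ be the smallest witness size. Either $k=0$, or Theorem 1 gives $\theta\le C_2e^{-k^2/(108q)}$. Since $\theta\le1/2$, both cases imply $k+1\le C\sqrt{q\log(1/\theta)}$.

For the converse, use the construction for Theorem 1 with

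$$k=\min\big\{q-1,\ \big\lfloor\sqrt{q\log(1/\theta)/C_1}\big\rfloor\big\}.$$

If this $k$ is zero, take $X_r=Y$, bounded, nondegenerate and independent of $Z$. ∎

*Calculation for Example 1.* Let $e_1,\dots,e_q$ be the coordinate vectors and $\mathbf 1$ their sum. Write $\phi(e_j)=\bar\phi+\psi_j$, where $\bar\phi=q^{-1}\sum_j\phi(e_j)$. The $\psi_j$ are orthogonal to $\bar\phi$ and $\phi(\mathbf 1)$, and their Gram matrix is $\sqrt2(I-\mathbf 1\mathbf 1^\top/q)$.

Let $G$ be the Gram matrix of $(\bar\phi,\phi(\mathbf 1))$, and let $\Omega$ be the covariance matrix of $(X_1,1\{Y=\mathbf 1\})$. Then

$$G=\begin{pmatrix}2-\sqrt2+\sqrt2/q&1+\sqrt q-\sqrt{q-1}\\1+\sqrt q-\sqrt{q-1}&2\sqrt q\end{pmatrix},\qquad\Omega=\frac1{4q^2}\begin{pmatrix}q^2&-q\\-q&2q-1\end{pmatrix}.$$

It follows that $\mathcal V^2=\mathrm{tr}\{(G\Omega)^2\}+(q-1)/(2q^2)$. Also,

$$\mathrm{cov}\{X_1,\phi(Y)\}=\frac{\bar\phi-\phi(\mathbf 1)/q}2,\qquad\mathrm{cov}\{Y_1,\phi(Y)\}=\frac{\psi_1+(1-1/q)\phi(\mathbf 1)}{2q}.$$

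By (A.7),

$$\rho_1^*=\frac{G_{11}-2G_{12}/q+G_{22}/q^2}{4\mathcal V},\qquad\rho_2^*=\frac{\sqrt2+2\sqrt q\,(1-1/q)}{4q\mathcal V}.$$
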